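# Optimal Acyclicity Bounds for Continuous Orientations of Given Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-free structure learning multiplies a free weight matrix by a smooth mask computed from a vector of node priorities. For the mask of COSMO on $d$ nodes, Massidda et al. bound the NOTEARS acyclicity by $e^{d\alpha}-1$, uniformly over priorities. Their parameter $\alpha$ is the *density* of the mask: the least value of its average entry. We determine how far such uniform bounds can be improved at equal density, among all continuous $[0,1]$-valued masks that respect well-separated priorities. Every such mask is somewhere balanced, with equal inflow and outflow at each node. It follows that COSMO's worst-case spectral radius is exactly optimal, and that its exponent $d\alpha$ is asymptotically optimal when $\alpha\sqrt d\to\infty$. This threshold has the right order. For $1/d\le\alpha\le(1000d)^{-1/2}$, the optimal NOTEARS bound is $\exp(-\Theta(\alpha^{-1}\log\frac1{d\alpha^2}))$, and a mask with two sigmoid shifts instead of one achieves this rate in quadratic time. For $\alpha\le d^{-2}$ we find the optimal bound exactly. We also find the exact optimal worst-case $\ell_1$ distance to the DAGs, at every density up to that of a tournament. At $\alpha=1/d$ it is $1$, against $(d+1)/2$ for COSMO.

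## 1 Introduction

Gradient-based methods for learning a Directed Acyclic Graph (DAG) need a continuous way to discourage cycles. NOTEARS (Zheng et al., 2018) uses the function $h(A)=\operatorname{tr}e^A-d$, which vanishes on a nonnegative matrix exactly when its graph is acyclic. COSMO (Massidda et al., 2023) avoids computing $h$. It writes the weighted graph as $W=H\circ S(p)$, where $H$ is free and the mask $S(p)$ compares node priorities $p\in\mathbb R^d$ through a shifted sigmoid. Its guarantee at positive temperature is
$$h(S(p))\le e^{d\alpha}-1\qquad\text{for all }p,\tag{1}$$
where $\alpha$ is the value of the sigmoid at a tie.

Equality holds in (1) at $p=0$, so any improvement needs a different mask. A mask that closes all arcs between nearly tied nodes can be exactly acyclic. However, $\partial W_{uv}/\partial H_{uv}=S(p)_{uv}$, so a closed arc passes no gradient to its weight. COSMO keeps the average of these derivatives at least $\alpha$ for every $p$. We therefore ask how acyclic a continuous mask can be if it keeps the same average.

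The answer depends on how cycles are measured (Table 1). COSMO is optimal for the spectral radius, and it loses a factor of up to $(d+1)/2$ in distance to the DAGs. For the measure in (1), there is a transition at density of order $d^{-1/2}$.

**Contributions.** All results concern the worst case over $p$, for continuous masks with entries in $[0,1]$ that respect well-separated priorities and have density at least $\alpha$ (Definition 1). We assume $d\ge3$ and $0<\alpha\le\frac{d-1}{2d}$ throughout.

- We show that every such mask takes a balanced value, and deduce that the optimal spectral radius is $d\alpha$ (Theorem 1).
- We introduce *staggered* orientations and use them to find the optimal distance to the DAGs. It equals $d\alpha(d\alpha+1)/2$ when $d\alpha$ is an integer, and is linear in between (Theorem 2).
- We prove that the exponent in (1) is asymptotically optimal when $d\alpha^2\to\infty$. When $\alpha\ge1/d$ and $d\alpha^2\le10^{-3}$, we replace (1) by an exponentially small bound whose exponent is optimal up to a constant factor. When $\alpha\le d^{-2}$, we give the exact optimum (Theorem 3).
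- We show that masks that treat node labels symmetrically can barely improve on COSMO (Proposition 1).

Sections 2 and 3 cover earlier work and notation. Section 4 states the results, and Section 5 evaluates them on an example. The appendices contain the proofs.

## 2 Related Works

**Table 1.** Worst-case values at density $\alpha$. The function $\Phi$ interpolates $r(r+1)/2$ linearly between integers. Each entry of the last row is a separate infimum.

| Mask | Spectral radius | Distance to DAGs | $h$ at $\alpha=1/d$ |
|---|---|---|---|
| COSMO | $d\alpha$ | $\alpha d(d+1)/2$ | $e-1$ |
| Any label-symmetric mask | $\ge d\alpha$ | $\ge\alpha d^2/2$ | $\ge e-2$ |
| **Optimum** | $d\alpha$ | $\Phi(d\alpha)$ | $d^{-\Theta(d)}$ |

**Order-Based Parameterizations.** NOCURL (Yu et al., 2021) masks weights by rectified priority differences. That mask is exactly acyclic and vanishes when all priorities tie. Cundy et al. (2021) and Charpentier et al. (2022) work with distributions over permutations. We know of no earlier improvement of (1) at equal density, and of no lower bound over all masks.

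**Limits of Acyclicity Constraints.** Wei et al. (2020) and Wu et al. (2026) prove that smooth acyclicity constraints are degenerate at DAGs. Their results concern the function that measures cycles, and Wu et al. explicitly leave parameterizations such as COSMO outside their assumptions. We fix the measure and vary the parameterization.

**Topology of Orders.** The complex of DAGs on $d$ nodes is homotopy equivalent to a $(d-2)$-sphere (Björner and Welker, 1999). Related spheres underlie impossibility theorems in social choice (Baryshnikov, 1993). Our fixed-point argument uses the same obstruction in an elementary form. For the unshifted logistic mask, it is known that every interior out-degree vector is attained; see Mirsohi et al. (2026, Theorem 7).

**Eulerian Digraphs.** Huang et al. (2013) prove that an Eulerian digraph with $d$ nodes and $m$ arcs needs at least $\Phi(m/d)$ deletions to become acyclic. The lower bound in Theorem 2 combines Theorem 1 with a weighted form of their inequality. Their extremal example is a single circulant graph, whereas our upper bound requires a continuous family that meets the same bound for all priorities. They also bound the girth by $6d^2/m$. To control $h$ we need the total weight of closed walks, which we estimate by Turán's power sum method.

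**Lexicographic Semiorders.** At full density and zero temperature, our mask follows the priorities when they differ enough and the node labels otherwise. This is the lexicographic semiorder of Tversky (1969). Its tournaments index the regions of the Linial arrangement (Postnikov and Stanley, 2000). What we add is its optimality and a version for every lower density.

## 3 Background

**Graph Theory.** Let $V=\{1,\dots,d\}$ and $x^+=\max(x,0)$. We view a nonnegative matrix $A\in\mathbb R^{d\times d}$ as a weighted digraph, with loops allowed. Its *mass* is $|A|=\sum_{u,v}A_{uv}$. The net inflow into $U\subseteq V$ is
$$f_U(A)=\sum_{u\notin U,\,v\in U}(A_{uv}-A_{vu})=\sum_{v\in U}f_{\{v\}}(A).$$
We call $A$ *balanced* if all net inflows vanish. In that case
$$\sum_{u,v}A_{uv}(x_v-x_u)=0\qquad\text{for all }x\in\mathbb R^d.\tag{2}$$

We use three measures that vanish exactly on DAGs:

- the NOTEARS function $h(A)=\sum_{k\ge1}\operatorname{tr}(A^k)/k!$;
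- the spectral radius $\rho(A)$, which also determines the domain of DAGMA (Bello et al., 2022);
- the feedback weight $\beta(A)$, which is the least total weight of backward arcs and loops over all orders of $V$.

Equivalently, $\beta(A)$ is the entrywise $\ell_1$ distance from $A$ to the set of weighted DAGs.

**Structure Learning.** Let $\sigma(x)=1/(1+e^{-x})$. For a shift $\varepsilon>0$ and a temperature $t>0$, COSMO uses
$$S^{\rm cos}(p)_{uv}=\sigma\Big(\frac{p_v-p_u-\varepsilon}{t}\Big),\qquad\alpha=\sigma(-\varepsilon/t).$$
It minimizes a regularized loss of $H\circ S^{\rm cos}(p)$ while lowering $t$. Inequality (1) is Theorem 2 of Massidda et al. (2023).

## 4 Trading Density for Acyclicity

Subsection 4.1 defines the class of masks and identifies the obstruction they share. Subsection 4.2 gives the construction and the optimal distance to the DAGs. Subsection 4.3 returns to inequality (1).

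### 4.1 Continuous Orientations

We require only that a mask does not favor the wrong direction across a large gap in priorities.

**Definition 1 (Continuous Orientation).** A *continuous orientation* is a continuous map $S:\mathbb R^d\to[0,1]^{d\times d}$ for which some $R>0$ satisfies
$$f_U(S(p))\ge0\quad\text{whenever } p_v-p_u\ge R\text{ for all }u\notin U,\ v\in U.$$
Its *density* is $\inf_p|S(p)|/d^2$. For $g\in\{h,\rho,\beta\}$, we write $g^*(d,\alpha)$ for the infimum of $\sup_p g(S(p))$ over continuous orientations of density at least $\alpha$.

The condition holds whenever $p_v-p_u\ge R$ implies $S(p)_{uv}\ge S(p)_{vu}$. Each entry may depend on all priorities and on the node labels, at any computational cost.

**Lemma 1.** *The map $S^{\rm cos}$ is a continuous orientation of density exactly $\alpha$. Its largest values of $h$, $\rho$ and $\beta$ are $e^{d\alpha}-1$, $d\alpha$ and $\alpha d(d+1)/2$.*

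*Proof.* See Appendix A.1.

COSMO is worst at the total tie, where its mask is symmetric. Other masks can avoid symmetric values, but none can avoid balanced ones.

**Theorem 1.** *Every continuous orientation takes a balanced value. Moreover, $\rho^*(d,\alpha)=d\alpha$.*

*Proof.* See Appendix A.2.

A balanced DAG has no arcs. Hence a continuous orientation that is always acyclic must vanish entirely at some $p$.

The obstruction persists with more parameters, provided that averaging parameters preserves the cuts on which they agree.

**Corollary 1.** *Let $\Theta$ be a convex subset of a Euclidean space, and let $F:\Theta\to[0,1]^{d\times d}$ be continuous. Suppose that each order $\pi$ of $V$ has a parameter $\theta_\pi\in\Theta$ such that, for every $U$, we have $f_U(F(\theta))\ge0$ on the convex hull of $\{\theta_\pi:\pi\text{ puts }U\text{ last}\}$. Then $F$ takes a balanced value. If also $|F|\ge\alpha d^2$ everywhere, then $\sup_\theta g(F(\theta))\ge g^*(d,\alpha)$ for $g\in\{h,\rho,\beta\}$.*

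*Proof.* See Appendix A.2.

### 4.2 Staggered Orientations

Balanced graphs of equal mass can be very different. The value of COSMO at a tie is full of short cycles, while a directed ring has only one long cycle. To steer the mask toward rings, we use different shifts above and below the diagonal.

**Definition 2 (Staggered Orientation).** For $u\ne v$, the *cost* of the arc $u\to v$ is
$$c_{uv}=p_u-p_v+\mathbf 1[u>v].$$
For an offset $s\in(0,\frac12]$ and a temperature $t>0$, the *staggered orientation* has zero diagonal and entries
$$S^{s,t}(p)_{uv}=\sigma\Big(\frac{s-c_{uv}}t\Big).$$

This is the sigmoid of COSMO with shift $-s$ for $u<v$ and shift $1-s$ for $u>v$. It takes $O(d^2)$ operations to evaluate. If $p_v-p_u\ge1$, then $c_{uv}<c_{vu}$, so Definition 1 holds with $R=1$. If $p_v-p_u\ge2$, the two entries are within $e^{-1/t}$ of $1$ and $0$. Thus every order is still represented as $t\to0$.

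Call an arc $u\to v$ a *descent* if $u>v$. The priorities cancel along a closed walk, so its total cost is its number of descents, which is at least one. Arcs of cost at most $s$ therefore cannot form a cycle shorter than $1/s$.

For exact optimality, we adjust the offset to the required mass. The *calibrated* orientation $\widehat S^{\alpha,t}(p)$ is $S^{s,t}(p)$, where $s=s(p)\in(0,\frac12]$ solves
$$|S^{s,t}(p)|=\alpha d^2+t\,(1/s-2).\tag{3}$$
The last term keeps the root positive. Each bisection step for (3) costs $O(d^2)$. Define
$$\Phi(r)=\max_{k\in\mathbb Z_{\ge0}}\Big(kr-\binom k2\Big).$$
The maximum is attained at $k=\lceil r\rceil$, which gives the function of Table 1.

**Theorem 2.** *Equation (3) has a unique solution in $(0,\frac12]$. The map $\widehat S^{\alpha,t}$ is a real-analytic continuous orientation of density at least $\alpha$, and*
$$\beta(\widehat S^{\alpha,t}(p))\le\Phi(d\alpha)+d^2t\qquad\text{for all }p.$$
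*Every continuous orientation of density at least $\alpha$ has $\beta(S(p))\ge\Phi(d\alpha)$ for some $p$. Hence $\beta^*(d,\alpha)=\Phi(d\alpha)$.*

*Proof.* See Appendix A.3.

At the largest density, $\alpha=\frac{d-1}{2d}$, the offset is constantly $\frac12$ and $S_{uv}+S_{vu}=1$ for $u\neq v$. The optimum is then $\frac12\lfloor d^2/4\rfloor$. So any continuous relaxation of pairwise comparisons that respects large gaps must, at some input, put backward weight of about a quarter of all pairs against every order. The constant one quarter is sharp, and the usual unshifted sigmoid reaches one half.

### 4.3 The NOTEARS Bound

By Theorem 1, the sum $\operatorname{tr}e^{S(p)}=\sum_ie^{\lambda_i}$ contains a term of size at least $e^{d\alpha}$ for some $p$. Complex eigenvalues may cancel this term. Whether they can do so is governed by $d\alpha^2$.

**Theorem 3.** *Let $\kappa=d\alpha^2$.*

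*(a) If $\kappa\ge50$, then*
$$\exp\Big(d\alpha\Big(1-\frac{6\log(7\kappa)}{\kappa}\Big)\Big)\le h^*(d,\alpha)\le e^{d\alpha}-1.$$

*(b) If $\alpha\ge1/d$ and $\kappa\le10^{-3}$, then*
$$(\kappa/100)^{50/\alpha}\le h^*(d,\alpha)\le(510\kappa)^{1/(5\alpha)}.$$
*For every $t\le5\alpha/\log(1/\kappa)$, the mask $S^{5\alpha,t}$ has density at least $\alpha$ and satisfies the upper bound at all $p$.*

*(c) If $\alpha\le1/d$, then*
$$h^*(d,\alpha)\ge d\sum_{j\ge1}\frac{(d\alpha)^{jd}}{(jd)!}.$$
*Equality holds if $\alpha\le d^{-2}$. In that case $\widehat S^{\alpha,t}$ approaches the optimum as $t\to0$.*

*Proof.* See Appendix B.

For large $d$, the optimum thus rises from $e^{-\Omega(\sqrt d)}$ to $e^{\Omega(\sqrt d)}$ as $\kappa$ goes from $10^{-3}$ to $50$. Since $h^*$ is nondecreasing in $\alpha$, parts (b) and (c) also give $h^*=d^{-\Theta(d)}$ throughout $d^{-2}\le\alpha\le d^{-1}$.

At a fixed tolerance, such as $h\le1$, the largest possible density is therefore $\Theta(d^{-1/2})$. COSMO allows only $\Theta(d^{-1})$.

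These gains require the use of node labels. Call $S$ *label-symmetric* if $S(Pp)=PS(p)P^\top$ for all permutation matrices $P$.

**Proposition 1.** *A label-symmetric continuous orientation of density at least $\alpha$ satisfies $h(S(0))\ge e^{d\alpha}-1-d\alpha$ and $\beta(S(0))\ge\alpha d^2/2$.*

*Proof.* See Appendix A.4.

The gap $d\alpha$ between this bound and (1) is the total weight of COSMO's loops.

## 5 Numerical Example

The following values come from the formulas, without any training. Take $d=100$ and $\alpha=0.01$. COSMO reaches $\beta=50.5$ and $h\approx1.72$. The calibrated orientation has $\beta\le1+10^4t$ everywhere.

For $h$, take the staggered orientation with $s=0.0301$. By Lemma 2(i) below and $\beta\ge0$, its mass is at least $100.5-d^2t/s$. As $t\to0$, the bound of Lemma 3 below keeps only the terms with $b\le sk$. The first is $\binom{100}{34}/33!\approx6.7\cdot10^{-11}$, and their sum is about $7.1\cdot10^{-11}$. At low temperature, this mask therefore has density at least $0.01$ and $h<10^{-10}$ for all priorities.

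## 6 Conclusion

A continuous mask that respects separated priorities must pass through a balanced graph. At a given density, this makes COSMO optimal for the spectral radius, and asymptotically optimal in its NOTEARS exponent when $\alpha\sqrt d\to\infty$. Below a constant multiple of $d^{-1/2}$, a second sigmoid shift gives an exponential improvement at the same quadratic cost. With a calibrated offset, the same construction approaches the exact optimal distance to the DAGs.

Like (1), these are uniform statements about masks. They do not show that staggered masks recover graphs better in training. Our bounds for these masks also use steeper sigmoids than COSMO needs at equal density. Discontinuous masks, such as hard sorting, are outside the lower bounds. We have not determined $h^*$ sharply in the window $10^{-3}<d\alpha^2<50$.

## References

- Y. Baryshnikov. Unifying impossibility theorems: a topological approach. *Adv. Appl. Math.* 14, 1993.
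- K. Bello, B. Aragam, P. Ravikumar. DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. *NeurIPS*, 2022.
- A. Björner, V. Welker. Complexes of directed graphs. *SIAM J. Discrete Math.* 12, 1999.
- B. Charpentier, S. Kibler, S. Günnemann. Differentiable DAG sampling. *ICLR*, 2022.
- C. Cundy, A. Grover, S. Ermon. BCD Nets: Scalable variational approaches for Bayesian causal discovery. *NeurIPS*, 2021.
- H. Huang, J. Ma, A. Shapira, B. Sudakov, R. Yuster. Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs. *Combin. Probab. Comput.* 22, 2013. arXiv:1202.2602.
- R. Massidda, F. Landolfi, M. Cinquini, D. Bacciu. Constraint-free structure learning with smooth acyclic orientations. arXiv:2309.08406, 2023.
- K. Mirsohi, M. Gorgi, E. Hajihashemi. Vertex ordering for exact triangle listing: concave geometry and certified rounding. arXiv:2610.24314, 2026.
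- H. L. Montgomery. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis.* AMS, 1994.
- A. Postnikov, R. Stanley. Deformations of Coxeter hyperplane arrangements. *J. Combin. Theory A* 91, 2000.
- A. Tversky. Intransitivity of preferences. *Psychological Review* 76, 1969.
- D. Wei, T. Gao, Y. Yu. DAGs with No Fears. *NeurIPS*, 2020.
- R. Wu, Z. Chen, H. Xie, D. Lian, E. Chen. Support selection beyond smooth DAG exactness. arXiv:2608.08103, 2026.
- Y. Yu, T. Gao, N. Yin, Q. Ji. DAGs with No Curl. *ICML*, 2021.
- X. Zheng, B. Aragam, P. Ravikumar, E. Xing. DAGs with NO TEARS. *NeurIPS*, 2018.

## A Deferred Proofs

### A.1 Proof of Lemma 1

Definition 1 holds because $p_v\ge p_u$ implies $S^{\rm cos}_{uv}\ge S^{\rm cos}_{vu}$. With $a=\varepsilon/t$ and $x=(p_v-p_u)/t$,
$$S^{\rm cos}_{uv}+S^{\rm cos}_{vu}=1-\int_{x-a}^{x+a}\sigma'(y)\,dy.$$
The function $\sigma'$ is even and decreases in $|y|$, so this sum is smallest at $x=0$, where it equals $2\alpha$. The diagonal entries equal $\alpha$. Hence the density is $\alpha$.

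As in Lemma 2 of Massidda et al. (2023), a closed walk of length $k$ has weight at most $\alpha^k$, because $\log\sigma$ is concave and the priority differences sum to zero. Thus $\operatorname{tr}((S^{\rm cos})^k)\le(d\alpha)^k$. This gives (1). It also gives $\rho\le d\alpha$, since $\rho(A)=\lim_k(\operatorname{tr}A^k)^{1/k}$ for a positive matrix $A$.

If we sort the nodes by priority, each of the $d(d+1)/2$ backward arcs and loops has weight at most $\alpha$. At $p=0$ every entry equals $\alpha$, and all three bounds are attained. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**A balanced value.** Let $L=(d-1)R$ and $b_v(p)=f_{\{v\}}(S(p))$. Map the cube $[0,L]^d$ to itself by clipping each coordinate of $p-b(p)$ to $[0,L]$. By Brouwer's theorem, this map has a fixed point $p$. At that point, $b_v>0$ implies $p_v=0$, and $b_v<0$ implies $p_v=L$.

Suppose $b\ne0$. Since $\sum_vb_v=0$, both signs occur, so both $0$ and $L$ are coordinates of $p$. Two consecutive sorted coordinates then differ by at least $R$. Let $U$ be the set of nodes above this gap. Every $v\in U$ has $p_v>0$ and hence $b_v\le0$. Also, $U$ contains all nodes with $b_v<0$. Therefore $f_U(S(p))<0$, contradicting Definition 1.

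**Its spectral radius.** We show that every balanced nonnegative $A$ satisfies
$$\rho(A)\ge|A|/d.\tag{4}$$
For $\mu>\rho(A)$, the vector $y=\sum_{k\ge0}(A/\mu)^k\mathbf 1$ is positive and satisfies $Ay\le\mu y$. By $x\ge1+\log x$ and (2),
$$d\mu\ge\sum_{u,v}A_{uv}\frac{y_v}{y_u}\ge\sum_{u,v}A_{uv}(1+\log y_v-\log y_u)=|A|.$$
This proves (4), so $\rho^*\ge d\alpha$. Lemma 1 gives the reverse inequality. ∎

**Corollary 1.** For each order $\pi$, let
$$w_\pi(p)=\prod_{u\text{ before }v\text{ in }\pi}(1+p_v-p_u)^+.$$
An order that sorts $p$ has $w_\pi(p)\ge1$. So $\theta(p)=\sum_\pi w_\pi(p)\theta_\pi/\sum_\pi w_\pi(p)$ is a continuous map into $\Theta$. If the priorities in $U$ exceed all others by at least $1$, then $w_\pi(p)=0$ unless $\pi$ puts $U$ last. Hence $p\mapsto F(\theta(p))$ is a continuous orientation, and both claims follow. ∎

### A.3 Proof of Theorem 2

We first round a staggered orientation with a randomly shifted grid.

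**Lemma 2 (Random Shift).** *Let $S=S^{s,t}(p)$. There is a nonnegative integer random variable $Z$ with mean $sd$ such that $Q=\mathbb E\binom Z2$ satisfies*

*(i) $\beta(S)\le s|S|-Q+d(d-1)t$;*

*(ii) $|S|\ge Q/(2s)$.*

*Moreover, $Q\ge sd(sd-1)/2$.*

*Proof.* Let $\theta$ be uniform on $[0,1)$. Order the nodes by $\lfloor p_u+\theta\rfloor$, breaking ties by label. The arc $u\to v$ is backward exactly when
$$\lfloor p_v+\theta\rfloor<\lfloor p_u+\theta\rfloor+\mathbf 1[u>v]=\lfloor p_v+\theta+c_{uv}\rfloor.$$
This event has probability $\min(c_{uv}^+,1)$. Writing $y_{uv}=s-c_{uv}^+$, we get
$$\beta(S)\le\sum_{u\ne v}S_{uv}c^+_{uv}=s|S|-\sum_{u\ne v}S_{uv}y_{uv}.\tag{5}$$

We claim that $S_{uv}y_{uv}\ge y_{uv}^+-t$. Write $y=y_{uv}$, and note that $x\sigma(-x/t)\le t$ for $x\ge0$.

- If $y\le0$, then $c_{uv}>0$ and $S_{uv}=\sigma(y/t)$. So $S_{uv}y\ge-t$.
- If $y>0$, then $S_{uv}\ge\sigma(y/t)=1-\sigma(-y/t)$. So $S_{uv}y\ge y-t$.

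Next we bound $\sum y_{uv}^+$. Let $\|x\|$ be the distance from $x$ to the nearest integer. For $u<v$, the two costs are $x=p_u-p_v$ and $1-x$. The smaller of their positive parts is $\|x\|$ if $x\in[0,1]$, and is zero otherwise. Thus
$$y_{uv}^++y_{vu}^+\ge(s-\|p_u-p_v\|)^+.$$
Let $Z$ count the nodes $u$ for which the fractional part of $p_u+\theta$ lies in $[0,s)$. Its mean is $sd$. Since $s\le\frac12$, the probability that both $u$ and $v$ are counted is exactly $(s-\|p_u-p_v\|)^+$. Summing over pairs gives $\sum_{u\ne v}y^+_{uv}\ge Q$. With (5) and the claim, this proves (i).

For (ii), each arc with $y_{uv}>0$ has $S_{uv}\ge\frac12\ge y_{uv}/(2s)$. The last statement is Jensen's inequality. ∎

**Upper bound.** For fixed $p$, consider
$$G(s)=|S^{s,t}(p)|-\alpha d^2-t(1/s-2).$$
This formula is analytic in $(s,p)$ for $s>0$. It has positive derivative in $s$ and tends to $-\infty$ as $s\to0$. Since $c_{uv}+c_{vu}=1$, we have $|S^{1/2,t}(p)|=\binom d2\ge\alpha d^2$, so $G(\frac12)\ge0$. There is therefore a unique root in $(0,\frac12]$, and it is analytic in $p$ by the implicit function theorem.

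The comparison between $S_{uv}$ and $S_{vu}$ does not depend on $s$, so Definition 1 still holds with $R=1$. By (3), the mass is at least $\alpha d^2$, and $s|S|\le s\alpha d^2+t$.

Put $r=d\alpha$. The definition of $\Phi$ gives $\binom Z2\ge rZ-\Phi(r)$, so $Q\ge s\alpha d^2-\Phi(r)$. Lemma 2(i) yields
$$\beta(S)\le\Phi(r)+t+d(d-1)t\le\Phi(r)+d^2t.$$

**Lower bound.** By Theorem 1, some value $A$ is balanced with $|A|\ge rd$. We prove the inequality of Huang et al. (2013) for this weighted graph. Relabel the nodes along an order attaining $\beta(A)$, and let
$$\ell_{uv}=v-u+d\cdot\mathbf 1[v\le u].$$
By (2), $\sum_{u,v}A_{uv}\ell_{uv}=d\,\beta(A)$. Each value in $\{1,\dots,d\}$ equals $\ell_{uv}$ for exactly $d$ ordered pairs. Since $0\le A_{uv}\le1$, every integer $k\ge0$ satisfies
$$d\,\beta(A)\ge k|A|-\sum_{u,v}(k-\ell_{uv})^+\ge krd-d\binom k2.$$
Maximizing over $k$ gives $\beta(A)\ge\Phi(r)$. ∎

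### A.4 Proof of Proposition 1

The matrix $S(0)$ has a constant off-diagonal entry $a$ and a constant diagonal entry $b$. Hence $\beta(S(0))=a\binom d2+bd\ge|S(0)|/2$.

Its eigenvalues are $\lambda=(d-1)a+b\ge d\alpha$ and $b-a$, the latter with multiplicity $d-1$. Therefore
$$h(S(0))=e^\lambda-1+(d-1)(e^{b-a}-1)\ge e^\lambda-1-(d-1)a\ge e^\lambda-1-\lambda.$$
The last expression increases for $\lambda\ge0$. ∎

## B Closed Walks and the NOTEARS Function

Theorem 3 rests on three lemmas. The first bounds the closed walks of a staggered orientation. The second finds closed walks of large total weight in any balanced graph. The third minimizes $h$ at a given small spectral radius.

**Lemma 3 (Counting by Descents).** *For all $p$,*
$$h(S^{s,t}(p))\le\sum_{k\ge1}\sum_{b=1}^k\binom{bd}{k}\frac{e^{-(b-sk)^+/t}}{(k-1)!}.$$

*Proof.* There are no loops, so a closed walk of length $k$ has $b\ge1$ descents. Its costs sum to $b$. Since $\sigma(x)\le\min(1,e^x)$, its weight is at most
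$$e^{-(b-sk)^+/t}.\tag{6}$$
Rotate the walk so that it starts just after a descent. It then splits into $b$ increasing runs. The pairs $(i,v)$ with $v$ in run $i$ form a $k$-subset of $\{1,\dots,b\}\times V$, and this subset determines the rotated walk. So there are at most $k\binom{bd}k$ such walks. ∎

The next lemma uses **Turán's second main theorem** (Montgomery, 1994, Chapter 5): if $z_1,\dots,z_N\in\mathbb C$ have largest modulus $1$ and $M\ge0$ is an integer, then
$$\max_{M<\nu\le M+N}\Big|\sum_{i=1}^Nz_i^\nu\Big|\ge2\Big(\frac N{8e(M+N)}\Big)^N,$$
where $\nu$ ranges over integers.

**Lemma 4 (Traces of Balanced Graphs).** *Let $A\in[0,1]^{d\times d}$ be balanced with $|A|\ge\alpha d^2$, and let $N=\lceil4/\alpha\rceil$. For every integer $n\ge10N$, some integer $\nu\in(n-N,n]$ satisfies*
$$\operatorname{tr}A^\nu\ge(d\alpha)^\nu\Big(\frac N{8en}\Big)^N.$$

*Proof.* By (4), $\rho=\rho(A)\ge|A|/d\ge d\alpha$. List the eigenvalues of $A/\rho$ as $z_1,z_2,\dots$ in order of decreasing modulus, padding with zeros if $d<N$. Schur's inequality and $A_{uv}\le1$ give
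$$\sum_i|z_i|^2\le\frac{\|A\|_F^2}{\rho^2}\le\frac{|A|}{\rho^2}\le\frac d\rho\le\frac1\alpha\le\frac N4.$$
Hence $|z_i|\le\frac12$ for $i>N$.

Put $y=n/N\ge10$. Turán's theorem with $M=n-N$ gives $\nu\in(n-N,n]$ such that $|\sum_{i\le N}z_i^\nu|\ge2(8ey)^{-N}$. The remaining eigenvalues contribute at most
$$\sum_{i>N}|z_i|^\nu\le\frac N4\,2^{2-\nu}\le2^{-(y-2)N}\le(8ey)^{-N}.$$
Here we used $N\le2^N$, and $2^{y-2}\ge8ey$ for $y\ge10$. Since $\operatorname{tr}A^\nu\ge0$, we conclude that $\operatorname{tr}A^\nu\ge\rho^\nu(8ey)^{-N}$. ∎

**Lemma 5 (The Ring Is Extremal).** *Let $A\in\mathbb R^{d\times d}$ be nonnegative with $\rho(A)\ge r$, where $0<r\le1$. Then*
$$h(A)\ge d\sum_{j\ge1}\frac{r^{jd}}{(jd)!}.$$

*Proof.* Let $B=A/\rho(A)$ and $\tau_k=\operatorname{tr}B^k\ge0$, so that $h(A)\ge\sum_k\tau_kr^k/k!$. We first show that
$$\sum_{k=1}^d\tau_k/k\ge1.\tag{7}$$

For $U\subseteq V$, let $D(U)=\det(I-B[U])$, where $B[U]$ is the principal submatrix and $D(\emptyset)=1$. Since $\rho(B[U])\le1$, the polynomial $\det(I-zB[U])$ has no zero in $[0,1)$. Thus $D(U)\ge0$. By the Perron–Frobenius theorem, $D(V)=0$.

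Write $w(C)$ for the product of the entries of $B$ along a simple cycle $C$, loops included. For $u\in U$, the cycle expansion of the determinant gives
$$D(U)=D(U\setminus\{u\})-\sum_{C:\,u\in C\subseteq U}w(C)\,D(U\setminus C).$$
By induction, $D(U)\le1$ for all $U$. Substituting this bound in the sum and removing the nodes one at a time gives $0=D(V)\ge1-\sum_Cw(C)$. Each simple cycle of length $k$ contributes $k\,w(C)$ to $\tau_k$, which proves (7).

Let $\delta=\sum_{k<d}\tau_k/k$, so that $\tau_d/d\ge1-\delta$. Convexity and Bernoulli's inequality give
$$\tau_{jd}\ge\sum_u\big((B^d)_{uu}\big)^j\ge d(\tau_d/d)^j\ge d(1-j\delta).$$
The sequence $r^k/(k-1)!$ is nonincreasing. Keeping only the terms with $k<d$ or $d\mid k$, we obtain
$$h(A)\ge d\sum_{j\ge1}\frac{r^{jd}}{(jd)!}+\delta\Big(\frac{r^{d-1}}{(d-2)!}-\sum_{j\ge1}\frac{r^{jd}}{(jd-1)!}\Big).$$
The last sum is at most $2r^{d-1}/(d-1)!$, so the bracket is nonnegative for $d\ge3$. ∎

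### Proof of Theorem 3

Put $r=d\alpha$ and $N=\lceil4/\alpha\rceil$, so that $4/\alpha\le N\le5/\alpha$. For the lower bounds, let $A$ be a balanced value of a continuous orientation of density at least $\alpha$.

**Part (a).** The upper bound is Lemma 1. For the lower bound, note that $r=\kappa/\alpha\ge10N$. Apply Lemma 4 with $n=\lfloor r\rfloor$. Every integer $i\in(\nu,n]$ is at least $r-N\ge0.9r$. Using $n!\le e\sqrt n\,(n/e)^n$, we get
$$\frac{r^\nu}{\nu!}=\frac{r^n}{n!}\prod_{i=\nu+1}^n\frac ir\ge\frac{e^{r-2}}{\sqrt r}\,(0.9)^N.$$
Also $8en/N\le2e\kappa$ and $2e/0.9<7$. Therefore
$$h(A)\ge\frac{\operatorname{tr}A^\nu}{\nu!}\ge\frac{e^r}{e^2\sqrt r}\,(7\kappa)^{-5/\alpha}.$$
Finally, $e^2\sqrt\kappa\le7\kappa$ and $\alpha^{-1/2}\le e^{1/\alpha-1}\le(7\kappa)^{1/\alpha-1}$. Multiplying these gives $e^2\sqrt r\le(7\kappa)^{1/\alpha}$. Hence $h(A)\ge e^r(7\kappa)^{-6/\alpha}$, which is the claim because $1/\alpha=r/\kappa$.

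**Part (b), lower bound.** Apply Lemma 4 with $n=10N$. Then $r/n<1$, so
$$r^\nu/\nu!\ge(r/n)^\nu\ge(r/n)^n.$$
Since $(80e)^{-N}\ge2^{-n}$ and $n\le50/\alpha$,
$$h(A)\ge\Big(\frac r{2n}\Big)^n\ge(\kappa/100)^{50/\alpha}.$$

**Part (b), upper bound.** The assumptions give $\alpha\le\kappa\le10^{-3}$, so $s=5\alpha\le1/200$. By Lemma 2(ii) and $d\alpha\ge1$, the mass is at least $d(5d\alpha-1)/4\ge\alpha d^2$.

Let $a=1/(s^2d)=1/(25\kappa)>1$. The condition on $t$ implies $1/t\ge(\log a)/s$, and therefore
$$e^{-(b-sk)^+/t}\le a^{k-b/s}.$$
Since $k\binom{2k}k\le9^k$, we also have
$$\frac1{(k-1)!}\binom{bd}k\le\frac{k(bd)^k}{(k!)^2}\le\frac{(9bd)^k}{(2k)!}.$$
Lemma 3 and $\sqrt{ad}=1/s$ now give
$$h(S^{s,t}(p))\le\sum_{b\ge1}a^{-b/s}\sum_{k\ge1}\frac{(9abd)^k}{(2k)!}\le\sum_{b\ge1}a^{-b/s}e^{3\sqrt b/s}\le\sum_{b\ge1}q^b,$$
where $q=(e^3/a)^{1/s}\le(503\kappa)^{1/s}$. As $1/s\ge200$, we have $q\le\frac12$ and $(510/503)^{1/s}\ge2$. The sum is thus at most $2q\le(510\kappa)^{1/s}$.

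**Part (c).** The lower bound follows from (4) and Lemma 5.

For equality, assume $\alpha d^2\le1$. Take any sequences $t_n\to0$ and $p_n\in\mathbb R^d$. By compactness, we may pass to a subsequence along which the calibrated matrices converge to some $A$ and their offsets converge to some $s\in[0,\frac12]$. Since $h$ is continuous, it suffices to bound $h(A)$ for every such limit.

If $A$ is acyclic, then $h(A)=0$. Suppose instead that $A$ has a cycle. By (6), every simple cycle of $A$ with length $k$ and $b$ descents satisfies $1\le b\le sk$. In particular, $s\ge1/d>0$. Passing to the limit in (3) gives $|A|=\alpha d^2\le1$.

The $d$ costs along the ring $1\to2\to\dots\to d\to1$ sum to one, so for each $n$ some arc has cost at most $1/d$. If $s>1/d$, the largest entry therefore tends to $1$. Since $|A|\le1$, the matrix $A$ would then consist of a single arc and have no cycle. Hence $s=1/d$.

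Every simple cycle of $A$ now has length $d$ and exactly one descent, so it is that ring. The product $w$ of its entries is at most $(|A|/d)^d=r^d$, by the inequality of arithmetic and geometric means. We conclude that
$$h(A)=d\sum_{j\ge1}\frac{w^j}{(jd)!}\le d\sum_{j\ge1}\frac{r^{jd}}{(jd)!}.\qquad∎$$
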